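# HIDDEN INTERACTIONS AND THE COST OF SPECIFYING SMOOTH TRANSITION REGRESSION TREES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper studies how many independent covariates must be examined jointly before a Smooth Transition Regression Tree (STR-Tree) becomes visible in the conditional mean. We call this number the order of the tree. A tree of order $k$ has at least $(1-o(1))k^2$ splits. The constant is sharp: $k^2$ logistic splits reproduce the parity of $k$ binary covariates, which takes $2^k-1$ sharp splits. For any nondegenerate IID covariates, Gaussian ones included, order $k$ is attained with $O(k^2\log k)$ splits. For atomless covariates this is optimal up to a factor $\log\log k$, among trees in which splits sharing a variable and a location also share a slope. Finally, fix the number $N$ of splits and a sufficiently large bound on the leaf values. In the worst case over independent designs, the number of statistical queries needed to select splitting variables among $m$ candidates grows as a power of $m$ whose exponent is asymptotic to $\sqrt N$.

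KEYWORDS. Regression trees, smooth transition, variable selection, interactions, statistical queries, lower bounds.

## 1. INTRODUCTION

TREE-BASED MODELS are usually built one split at a time. The STR-Tree of da Rosa, Veiga, and Medeiros (2008) uses logistic splits and chooses each of them with a Lagrange Multiplier (LM) test adapted from Luukkonen, Saikkonen, and Teräsvirta (1988). With $m$ candidate variables, this takes only $m$ tests per node. It is well known that such a search can miss an interaction with no main effects. An exhaustive search avoids the problem, but for $N$ splits it visits $m^N$ assignments of variables. This paper asks where, between these extremes, the best procedure that works for every tree must lie.

For sharp splits on uniform binary covariates, the exponent of $m$ is of order $\log N$. See Ehrenfeucht and Haussler (1989) for an algorithm and Blum et al. (1994) for a lower bound in the statistical query model of Kearns (1998). Chen and Moitra (2019) allow random transitions, with an exponent that grows linearly in their number along a path. In a smooth tree that number can be $N$. They also prove a query lower bound with exponent of order $\sqrt K$ for mixtures of $K$ product distributions. That is a different model, since a mixture component may have any number of factors, whereas a tree pays one split for each.

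For a given sparse regression function, the exponent is governed by the number of variables that must be discovered at once; see Abbe, Boix-Adserà, and Misiakiewicz (2023) and Joshi, Misiakiewicz, and Srebro (2024). Tan, Klusowski, and Balasubramanian (2024) study the related failure of greedy trees. To our knowledge, the largest value of this number over smooth trees of a given size has not been determined.

We show that, over all designs with independent covariates, it is $(1+o(1))\sqrt N$. Smoothing the splits therefore raises the exponent from logarithmic order to $\sqrt N$, and no further. For continuous covariates, under a restriction on coinciding locations, the poles of the logistic function impose an additional cost that is nearly logarithmic.

Our constructions use the interpolation idea of Ben-Or; see Shpilka and Wigderson (2001). Our lower bounds annihilate groups of leaves one variable at a time, a device familiar from arithmetic complexity (Shpilka and Volkovich 2015). This leads to a covering problem on labelled trees. On a path, it is Karp's problem of the shortest word containing every permutation of $k$ letters as a subsequence. Kleitman and Kwiatkowski (1976) showed that such a word has length $(1+o(1))k^2$. Our main combinatorial step proves that branching does not lower this constant.

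Section 2 sets the notation. Section 3 gives the bounds on tree size, and Section 4 applies them to model specification. Section 5 concludes. All proofs are in the appendix.

## 2. SMOOTH TRANSITION TREES

2.1. **Notation.** Let $\mathbf x=(x_1,\dots,x_m)'$. An STR-Tree is a binary tree with $N$ parent nodes, or *splits*, and $N+1$ leaves. Split $v$ has a variable $x_{s_v}$, a slope $0<\gamma_v<\infty$, a location $c_v$, and the transition function

$$G_v(x)=\frac1{1+e^{-\gamma_v(x-c_v)}}.$$

The edges to its children carry the factors $G_v(x_{s_v})$ and $1-G_v(x_{s_v})$. A variable may be used repeatedly. The weight $B_\ell$ of leaf $\ell$ is the product of the factors on its path from the root. Collecting those that involve $x_i$ into $w_{\ell i}$, we write

$$H(\mathbf x)=\sum_\ell\beta_\ell B_\ell(\mathbf x),\qquad B_\ell(\mathbf x)=\prod_{i=1}^m w_{\ell i}(x_i),\qquad\sum_\ell B_\ell=1. \tag{1}$$

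2.2. **Assumptions.** The first assumption is used throughout, and the second only in Section 4.

ASSUMPTION 1. *The covariates $x_1,\dots,x_m$ are independent, with distribution functions $F_1,\dots,F_m$.*

ASSUMPTION 2. *The response is $y=H(\mathbf x)+\varepsilon$, where $\varepsilon\sim\mathrm N(0,1)$ is independent of $\mathbf x$.*

Write $\mathbf x_S=(x_i)_{i\in S}$. If $H$ is not almost surely constant, its *order* is

$$\min\{|S|:\ E[H\mid\mathbf x_S]\text{ is not almost surely constant}\}.$$

A tree of order $k$ is uncorrelated with every square-integrable function of fewer than $k$ covariates. In particular, when $k\ge2$, no number of Taylor terms in the root LM regression produces a nonzero population slope.

## 3. THE SIZE OF A HIDDEN INTERACTION

3.1. **Arbitrary Independent Covariates.** A *labelled tree* is a finite rooted tree in which each node has at most two children and some non-leaf nodes carry a label from a set $J$. Its *size* is the number of labelled nodes.

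For $i\in J$, delete all edges from nodes labelled $i$ to their children. The leaves in one of the resulting components form an *$i$-cell*. The tree is *coverable* if its leaves can be covered using at most one $i$-cell for each $i\in J$. Let $L(k)$ be the smallest size of a non-coverable tree with $|J|=k$.

THEOREM 1.

(a) *Under Assumption 1, an STR-Tree of order $k$ has at least $L(k)$ splits. Moreover,*

$$\frac{k(k+1)}6\le L(k)\le k^2\qquad\text{and}\qquad\lim_{k\to\infty}\frac{L(k)}{k^2}=1 .$$

(b) *For every $\gamma>0$ there is an STR-Tree with $k^2$ splits, all with slope $\gamma$ and location $0$, such that $H(\mathbf x)=x_1\cdots x_k$ on $\{-1,1\}^k$. Under the uniform distribution on this set it has order $k$.*

For example, the parity of 20 variables needs 1,048,576 leaves with sharp splits, since every path must read every variable. With logistic splits of slope 0.5, it needs at most 401.

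REMARK 1. *The proof of part (a) applies to any measurable transition functions with values in $[0,1]$. It also applies to sums of trees, as in Linero and Yang (2018), if the splits of all summands are counted. One simply joins the summands under unlabelled nodes.*

3.2. **Continuous Covariates.** Part (b) exploits the fact that a binary covariate takes only two values. The next result covers other designs, including Gaussian ones.

THEOREM 2.

(a) *Let the covariates be IID with any nondegenerate law, and let $\gamma>0$ and $k\ge2$. There is an STR-Tree with all slopes equal to $\gamma$ and at most*

$$k(k+8)\lceil\log_2(k+1)\rceil$$

*splits such that $H(\mathbf x)=\prod_{i=1}^kh(x_i)$, where $Eh(x_1)=0$ and $Eh(x_1)^2=1$. This tree has order $k$.*

(b) *There are absolute constants $c>0$ and $k_1$ with the following property. Let Assumption 1 hold with every $F_i$ continuous. Consider an STR-Tree in which any two splits with the same variable and location have the same slope. If its order is $k\ge k_1$, then*

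$$N\ge c\,\frac{k^2\log k}{\log\log k}.$$

The restriction in (b) holds for all trees with a common slope, including those in (a). It also holds for all trees with distinct locations.

## 4. MODEL SPECIFICATION

4.1. **Queries.** The scores in an LM test estimate covariances between residuals and functions of the covariates. The statistical query model counts evaluations of this kind. Fix a tolerance $0<\tau\le1$.

- A *score query* names a function $\phi$ with $E\phi(\mathbf x)^2\le1$ and receives a number within $\tau$ of $E[y\phi(\mathbf x)]$.
- A *bounded query* names a function $q$ with $|q|\le1$ and receives a number within $\tau$ of $Eq(\mathbf x,y)$.

A procedure may be adaptive and randomized, and may know the design. It must work for all answers within the tolerance.

4.2. **A Lower Bound.** We consider the modest task of naming one splitting variable.

THEOREM 3. *Let Assumption 2 hold, and fix $\gamma>0$, $k\ge2$ and $m\ge4k$. Suppose that $H$ is a known tree applied to an unknown set $S$ of $k$ covariates, in one of the following settings.*

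(a) *The tree is that of Theorem 1(b). The covariates are $x_i=z_i+\delta\xi_i$, with $z_i$ uniform on $\{-1,1\}$ and $\xi_i$ uniform on $[-1,1]$, all independent. Here $0\le\delta\le\delta_0$, for a suitable $\delta_0=\delta_0(k,\gamma,\tau)>0$. Both kinds of query are allowed.*

(b) *The covariates are IID and nondegenerate, the tree is that of Theorem 2(a), and only score queries are allowed.*

*Then $\operatorname{Var}H\ge1/4$. Any procedure that, for every $S$, names an element of $S$ with probability at least $1/2$ needs at least*

$$\frac{\tau^2}{16}\binom mk$$

*queries in the worst case.*

With $N\ge4$ splits, setting (a) gives the exponent $\lfloor\sqrt N\rfloor$, and its design has a density when $\delta>0$. Setting (b) gives the exponent $(1+o(1))\sqrt{2N/\log_2N}$ for score queries under Gaussian covariates.

4.3. **A Matching Selection Cycle.** Define

$$\kappa=\kappa(N)=\max\{k:L(k)\le N\}.$$

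By Theorem 1, $\kappa\le\sqrt{6N}$ and $\kappa/\sqrt N\to1$.

Suppose that $|\beta_\ell|\le M$, and put $\rho=\tau/(MN)$. Let $\widehat F_i$ be distribution functions with $\sup|\widehat F_i-F_i|\le\rho$. For a known design, take $\widehat F_i=F_i$. For each $i$, choose a grid of at most $1+1/\rho$ thresholds such that every value of $\widehat F_i$ is within $\rho$ of its value at a grid point.

The cycle is a forward search of the type used by Joshi, Misiakiewicz, and Srebro (2024). Start with $U=\emptyset$.

(1) For every $S$ with $|S|\le N$ and $1\le|S\setminus U|\le\kappa$, and all grid points $(c_i)_{i\in S}$, make the score query

$$\phi(\mathbf x)=\prod_{i\in S}\big(1\{x_i\le c_i\}-\widehat F_i(c_i)\big).$$

(2) If some answer exceeds $2\tau$ in absolute value, add the corresponding $S$ to $U$ and return to (1). Otherwise stop.

THEOREM 4. *Let Assumptions 1 and 2 hold, and let $H$ have at most $N$ splits and leaf values bounded by $M$. The cycle makes $O(m^{\kappa})$ queries, with a constant depending only on $N,M,\tau$. Its output $U$ contains only splitting variables, and*

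$$E\big(H-E[H\mid\mathbf x_U]\big)^2\le C_NM\tau, \tag{2}$$

*where $C_N$ depends only on $N$.*

*If the design is unknown, the same holds with probability at least $1-\alpha$ when the $\widehat F_i$ and the answers are estimated from $T\ge C(N,M,\tau)\log(2m/\alpha)$ IID observations.*

No bound on the slopes or locations is needed. If $\operatorname{Var}H>C_NM\tau$, then $U$ is nonempty, so for small $\tau$ the cycle performs the task of Theorem 3. The worst-case exponent of $m$ therefore lies between $\lfloor\sqrt N\rfloor$ and $\kappa(N)=(1+o(1))\sqrt N$. Any subsequent fitting on $\mathbf x_U$ involves at most $N$ variables.

REMARK 2. *These statements concern fixed $N$ and growing $m$, and the constants grow quickly with $N$. The leaf values in Theorem 1(b) are necessarily large. Under the uniform binary design $|E[w_{\ell i}(x_i)x_i]|\le1/2$, so any tree equal to $x_1\cdots x_k$ has $\max_\ell|\beta_\ell|\ge2^k/(N+1)$.*

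## 5. CONCLUSIONS

Over designs with independent covariates, the smallest smooth tree of order $k$ has $(1+o(1))k^2$ splits. In the query model, no refinement of the LM modeling cycle can keep a cost linear in $m$ and succeed for all such trees. Examining about $\sqrt N$ new variables at a time is sufficient, and no procedure has an asymptotically smaller worst-case exponent.

For continuous covariates, two questions remain open: whether the factor $\log\log k$ in Theorem 2(b) can be removed, and whether its restriction on coinciding locations is needed.

## Appendix A. PROOFS

A *subtree* always means a node together with all its descendants.

We twice use the following partition of a labelled tree into connected *pieces*. Given an integer $p\ge1$, repeatedly detach from what remains a minimal subtree with at least $p$ labelled nodes. Since nodes have at most two children, each detached piece has between $p$ and $2p-1$ labelled nodes. We call these pieces *full*. At most one other piece is left, and it has fewer than $p$ labelled nodes.

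### Appendix A.1. Proof of Theorem 1

**Part (b).** Form a chain of $k^2$ splits that reads $x_1,\dots,x_k$ in each of $k$ rounds. Every split uses $G(x)=1/(1+e^{-\gamma x})$. The chain continues along the $G$-edge, and the other child is a leaf. The leaves reached after $G$-edges throughout the first $j$ rounds have total weight $Z^j$, where $Z=\prod_{i\le k}G(x_i)$.

If exactly $a$ coordinates equal $1$, then $Z=G(1)^a(1-G(1))^{k-a}$. These $k+1$ values are distinct, so some polynomial $\sum_{j=0}^kp_jZ^j$ equals $(-1)^{k-a}$ at each of them. Give the value $p_0+\dots+p_j$ to every leaf reached after exactly $j$ complete rounds of $G$-edges. Then $H=\sum_jp_jZ^j=x_1\cdots x_k$.

**Part (a).** We first connect covers to moments.

LEMMA 1. *Label the splits on variables in $J$ by their variables, and suppose that this labelled tree is coverable. For $i\in J$, let $\phi_i(x_i)$ have mean zero and satisfy $|\phi_i|\le1$. Then there are $a_i\in[-1,1]$ with $\prod_{i\in J}a_i=0$ such that*

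$$E\Big[H\psi\prod_{i\in J}(\phi_i-a_i)\Big]=0 \tag{A.1}$$

*for every bounded function $\psi$ of the variables outside $J$.*

*Proof.* Choose a cover with one cell for each label. On the chosen $i$-cell, $w_{\ell i}$ is a single function $w_i$. Put $a_i=E[w_i\phi_i]/Ew_i$, or $a_i=0$ if $Ew_i=0$. Every leaf lies in a chosen cell, so independence gives $E[B_\ell\psi\prod_J(\phi_i-a_i)]=0$ for every $\ell$. Summing with coefficients $\beta_\ell$ gives (A.1). Summing with coefficients $1$ and $\psi=1$ gives $\prod_J(-a_i)=0$. ∎

Let $H$ have order $k$, and choose $J$ of size $k$ with $E[H\mid\mathbf x_J]$ nonconstant. Some product of indicators of the individual variables in $J$ has nonzero covariance with $H$. Centering the indicators does not change this covariance, because $H$ is uncorrelated with functions of fewer than $k$ variables. Thus $E[H\prod_J\phi_i]\ne0$ for some $\phi_i$ as in Lemma 1.

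If the tree were coverable, we could expand (A.1) with $\psi=1$. The terms indexed by nonempty proper subsets of $J$ vanish by the definition of order, and the empty subset has coefficient zero. This would leave $E[H\prod_J\phi_i]=0$. Hence the tree is non-coverable and $N\ge L(k)$. Part (b) now gives $L(k)\le k^2$.

The next lemma adapts the elementary greedy argument of Kleitman and Kwiatkowski (1976); see Engen and Vatter (2021, Section 4).

LEMMA 2. $L(k)\ge k(k+1)/6$.

*Proof.* List the leaves of a non-coverable tree from left to right. For each node labelled $i$, insert at most three marks $i$: before its leaves, after them, and between those of its two children. Leaves with no mark $i$ between them lie in one $i$-cell.

Scan the list from the left. When $j$ labels are unused, each must still have a mark ahead, since otherwise it would complete a cover. Use the label whose next mark is farthest away to cover the leaves up to that mark, and move past the mark. This passes at least $j$ marks. There are therefore at least $k+(k-1)+\dots+1$ marks. ∎

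To obtain the constant $1$, we show that branching costs nothing when many spare labels are available.

LEMMA 3. *Let $A$ be a set of at least $2^a$ labels, each occurring at most $a$ times in a labelled tree. Then the leaves can be covered by at most $a+1$ cells with distinct labels from $A$.*

*Proof.* We use induction on $a$. If some label of $A$ is absent, one cell suffices. This includes the case $a=0$.

Otherwise take a minimal subtree containing at least $2^{a-1}$ distinct labels of $A$, and let $A'$ be the set of labels of $A$ that it contains. Minimality gives $|A'|\le2(2^{a-1}-1)+1<|A|$. One cell of a label in $A\setminus A'$ covers all leaves of this subtree.

Replace the subtree by an unlabelled leaf. Each label in $A'$ now occurs at most $a-1$ times. By induction, at most $a$ cells with distinct labels from $A'$ cover the smaller tree. The corresponding cells of the original tree cover all its remaining leaves. ∎

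LEMMA 4. *For each $0<\eta<1/64$ there is $k_0$ such that, for every $k\ge k_0$, some integer $1\le r\le k$ satisfies*

$$\sqrt{L(k)}-\sqrt{L(k-r)}\ge(1-64\eta)r .$$

*Proof.* Take a non-coverable tree with $k$ labels and size $L=L(k)$, so that $k^2/6\le L\le k^2$. Let label $i$ occur $n_i\ge1$ times. Throughout, $k$ is large in terms of $\eta$.

*Step 1: labels of similar frequency.* At least $k/2$ labels have $n_i\le2k$. Group them by the intervals $((j-1)\eta k,j\eta k]$, of which at most $3/\eta$ are needed. For some $n\in[\eta k,3k]$, we obtain a set $A_0$ of at least $\eta k/6$ labels with

$$n-\eta k<n_i\le n .$$

*Step 2: a suitable piece.* Partition the tree with $p=\lceil k/\eta^3\rceil$. For a piece $Q$, let $|Q|$ be its number of labelled nodes and $n_i(Q)$ the number labelled $i$. An *exit* of $Q$ is a node outside $Q$ whose parent is in $Q$. Let $d(Q)$ be the number of exits. Every exit is the root of a full piece, so $\sum_Qd(Q)\le L/p$.

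Choose $Q$ with probability $|Q|/L$. Then $Ed(Q)\le2$ and $E[n_i(Q)/|Q|]=n_i/L$. By Markov's inequality,

$$P\{d(Q)>16/\eta\}\le\eta/8,\qquad P\{n_i(Q)\le(1+\eta)n_i|Q|/L\}\ge\eta/2 .$$

Also, $Q$ fails to be full with probability at most $p/L\le\eta/8$.

Averaging over $i\in A_0$, we find a full piece $Q$ with $d=d(Q)\le16/\eta$ and a set $A\subseteq A_0$ of at least $\eta^2k/24$ labels such that

$$n_i(Q)\le a:=\lfloor(1+\eta)n|Q|/L\rfloor\qquad(i\in A).$$

Put $r=a+1$. The bounds on $n$, $|Q|$ and $L$ give $\eta^{-2}\le r\le145\eta^{-3}$. For large $k$ we therefore have $|A|\ge2^a\ge r$ and $r\le\eta k$. Moreover,

$$|Q|\ge\frac{(r-1)L}{(1+\eta)n}\ge(1-\eta)\frac{rL}{n}. \tag{A.2}$$

*Step 3: removing the piece.* Apply Lemma 3 to $Q$ with its exits attached as unlabelled leaves. Adding labels from $A$ if necessary, we obtain a set $I\subseteq A$ of exactly $r$ labels whose cells, one for each label, cover all original leaves in $Q$.

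Some leaf lies outside $Q$, since the tree is non-coverable. Keep only the leaves outside $Q$ and their ancestors, and erase the labels in $I$. The new tree is non-coverable with the other $k-r$ labels, because a cover of it would combine with the cells of $I$ to cover the original tree.

If $d=0$, nothing of $Q$ remains. Otherwise its remaining nodes consist of at most $d-1$ nodes with two children and at most $2d-1$ chains of nodes with one child. A path between two leaves uses either all or none of the edges descending from the nodes of such a chain. Hence we may erase repeated labels within each chain without changing any cell. After this, $Q$ retains at most $3dk\le48\eta rk$ labelled nodes.

*Step 4: counting.* Outside $Q$, erasing $I$ removed at least $r(n-\eta k-a)\ge r(n-2\eta k)$ labelled nodes. With (A.2), this gives

$$L-L(k-r)\ge r\big[(1-\eta)(L/n+n)-50\eta k\big]\ge2r\sqrt L\,(1-64\eta).$$

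The last step uses $L/n+n\ge2\sqrt L$ and $k\le2.5\sqrt L$. Dividing by $\sqrt L+\sqrt{L(k-r)}\le2\sqrt L$ proves the lemma. ∎

Apply Lemma 4 repeatedly until fewer than $k_0$ labels remain. This gives $\sqrt{L(k)}\ge(1-64\eta)(k-k_0)$. Since $\eta$ is arbitrary, $L(k)/k^2\to1$.

Q.E.D.

### Appendix A.2. Proof of Theorem 2

**Part (a).** Put $d=\lceil\log_2(k+1)\rceil$, $u(x)=e^{-\gamma x}$ and $b_j=e^{\gamma j}$ for $j=0,\dots,k$. Then $G_j=1/(1+b_ju)$ is logistic with slope $\gamma$ and location $j$. Define

$$V=G_0(1-G_0),\qquad W=V^d\prod_{j=0}^kG_j .$$

One split multiplies a branch by a chosen factor $G_j(x_i)$ or $1-G_j(x_i)$: continue along that edge and make the other child a leaf with value zero.

Start from a binary skeleton of depth at most $d$ with terminal nodes $0,\dots,k$, and proceed as follows.

(1) At each of its $k$ branchings, split with $G_0(x_1)$. Multiply each branch by the complementary factor, so that both acquire $V(x_1)$. This uses $3k$ splits.

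(2) At each branching, multiply each branch by $\prod_{i\le k}G_j(x_i)$ for every terminal $j$ of the *other* branch. Each $j$ is used at most $d$ times, so this takes at most $k(k+1)d$ splits.

(3) Above the root, multiply by $V(x_i)^d$ for $i=2,\dots,k$. At each terminal, complete the power of $V(x_1)$ to $d$. This takes at most $4kd$ splits.

The total is at most $k(k+8)d$. Terminal $t$ has received every $G_j$ with $j\ne t$ exactly once per variable in step (2). Its weight is therefore

$$\prod_{i=1}^kW(x_i)\big(1+b_tu(x_i)\big).$$

The functions $W$ and $Wu$ are positive and bounded. Put $b_*=-EW/E[Wu]$ and $h_0=W(1+b_*u)$. Then $Eh_0=0$. Also $Eh_0^2>0$, because $h_0$ has only one real zero and the law is nondegenerate.

The product $\prod_i(1+bu(x_i))$ is a polynomial of degree $k$ in $b$. Give terminal $t$ the Lagrange coefficient $\prod_{j\ne t}(b_*-b_j)/(b_t-b_j)$. The tree then equals $\prod_ih_0(x_i)$, and rescaling the leaves normalizes $h_0$.

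**Part (b).** For a set $J$ of variables and a set $\Lambda$ of leaves, call $(J,\Lambda)$ *active* if there is a nonzero function

$$f=\sum_{\ell\in\Lambda}b_\ell\prod_{i\in J}w_{\ell i}(x_i)$$

whose integral against $dF_i(x_i)$ vanishes identically for each $i\in J$. An active pair has $\Lambda\ne\emptyset$.

Let $S$ attain the order $k$, and take $f=E[H\mid\mathbf x_S]-EH$. By (1), it has the required form. Its integrals in single variables vanish almost surely. They then vanish identically, since they are real-analytic and the marginals are atomless. Thus $S$, together with all leaves, is active.

Given an active pair and $i\in J$, fix the other variables so that $f$ becomes a nonzero function $g(x_i)$. Then $Eg=0$. Call a set $A$ of leaves *removable* if

$$g\notin\operatorname{span}\{w_{\ell i}:\ell\in A\}.$$

In that case, some linear functional vanishes on this span but not on $g$. Applying it to $f$ in the variable $x_i$ gives a nonzero function and commutes with integration in the other variables. Hence $(J\setminus\{i\},\Lambda\setminus A)$ is active.

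The empty set is removable. So is any set on which $w_{\ell i}$ is a single function, because $Ew_{\ell i}>0$. The next two lemmas find larger removable sets.

LEMMA 5. *Let $\nu$ be a finite measure on the leaves of a binary tree, and let $\delta>0$. Call a set of leaves a $t$-set if it has mass at most $\delta$ and is what remains after deleting at most $t$ subtrees. The union of all $t$-sets has mass at most $(2^{t+1}-1)\delta$.*

*Proof.* The case $t=0$ is immediate. For $t\ge1$, descend from the root, always taking a child of largest mass. Let $v$ be the last node on this path for which the mass outside its subtree is at most $\delta$. If $v$ is a leaf, the union has mass at most $2\delta$.

Otherwise, for each child $u$ of $v$, the mass outside the subtree of $u$ exceeds $\delta$. A $t$-set meeting that subtree must therefore have used a deletion disjoint from it. Its intersection with that subtree is a $(t-1)$-set there. By induction, the union has mass at most $\delta+2(2^t-1)\delta$. ∎

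LEMMA 6. *Suppose that there are at most $n$ splits on $x_i$, where $n$ exceeds an absolute constant. For every probability measure $\nu$ on the leaves, some removable set has mass at least $(\log_2n)/(4n)$.*

*Proof.* Write $w_\ell=w_{\ell i}$. The *type* of a split on $x_i$ is $\theta=(\gamma,c)$. Its two edge factors have no complex zeros and have simple poles at $c+(2j+1)\pi\sqrt{-1}/\gamma$, $j\in\mathbb Z$. By hypothesis, distinct types have distinct locations, and hence disjoint poles.

Let $e_\theta\ge0$ be the largest order of a pole of $g$ at the poles of type $\theta$. Define

$$A_\theta=\{\ell:\text{the path to }\ell\text{ has fewer than }e_\theta\text{ splits of type }\theta\},$$

$$A_\pm=\{\ell:\ w_\ell(x)/g(x)\to0\text{ as }x\to\pm\infty\}.$$

The latter sets are well defined because $g$ is a quotient of finite sums of real exponentials, and so is asymptotic to a nonzero multiple of an exponential at each end. Comparing pole orders or decay rates shows that all these sets are removable.

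We claim that they cover the leaves. Suppose that $\ell$ belongs to none of them. Then $g/w_\ell$ is entire. It equals $\Phi/D$, where $\Phi$ is a finite exponential sum with real exponents and $D(z)=\prod_v(1+e^{-\gamma_v(z-c_v)})$, the product running over the splits on $x_i$.

As $\operatorname{Re}z\to\pm\infty$, this quotient is asymptotic to a multiple of a single exponential, uniformly in $\operatorname{Im}z$. Since $\ell\notin A_\pm$, it is bounded outside a vertical strip. Within the strip, $\Phi$ is bounded. By the periodicity of each factor, $|D|$ is bounded below outside small disjoint discs of a fixed radius around its zeros. The maximum principle then bounds the quotient inside those discs. By Liouville's theorem, $g$ is a multiple of $w_\ell$. This contradicts $g\ne0$ and $Eg=0$, and proves the claim.

Let $\delta>0$ be the largest mass of a removable set. We may assume that $\delta\le1/8$. Put $t=\lfloor\log_2(1/(8\delta))\rfloor$, and let $n_\theta$ count the splits of type $\theta$.

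A nonempty $A_\theta$ is obtained by deleting the subtrees rooted at splits that are the $e_\theta$-th of type $\theta$ on their path. It is therefore a $t$-set whenever $n_\theta\le t$. By Lemma 5, these sets together have mass at most $1/4$. So does $A_+\cup A_-$. Covering the remaining mass requires at least $1/(2\delta)$ types with $n_\theta\ge t+1$. Thus

$$n\ge\frac1{2\delta}\log_2\frac1{8\delta}.$$

For large $n$, this is incompatible with $\delta<(\log_2n)/(4n)$. ∎

We now finish the proof, taking $k$ large. Write $N=\lambda k^2$, so that $\lambda\ge1/6$ by Theorem 1, and put $n=2\lambda k\ge k/3$. At least $k/2$ variables in $S$ have at most $n$ splits. Eliminate the others using the empty removable set.

Label all splits and partition the tree with $p=\lceil k/32\rceil$. There are at most $33\lambda k$ pieces, each with at most $k/12$ splits. Call a piece *live* if it contains a leaf of the current $\Lambda$. If a piece has no split on $x_i$, all its leaves share the same $w_{\ell i}$.

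While $|J|\ge k/6$, some $i\in J$ is absent from at least half of the live pieces. Choose one leaf from each such piece, and apply Lemma 6 to the uniform measure on these leaves. Enlarge the removable set by all leaves with the same factor as one of its members, which does not change the span. Eliminating $i$ now removes a fraction at least $(\log n)/(8n)$ of the live pieces.

Do this $\lceil k/4\rceil$ times, after which $|J|\ge k/5$. More than $k/10$ pieces must still be live. Otherwise we could remove them one at a time, each with a variable absent from it, since more than $k/12$ variables would always remain. That would produce an active pair with no leaves. Consequently,

$$33\lambda k\,\exp\Big(-\frac{k\log n}{32n}\Big)\ge\frac k{10},\qquad\text{so}\qquad\lambda\log(330\lambda)\ge\frac{\log(k/3)}{64}.$$

It follows that $\lambda\ge c\log k/\log\log k$.

Q.E.D.

### Appendix A.3. Proof of Theorem 3

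We use the orthogonality argument of Blum et al. (1994). Write $H_S$ for the tree applied to $\mathbf x_S$. For each query we give a *reference answer* that does not depend on $S$ and is within tolerance for all but at most $4/\tau^2$ sets $S$.

In setting (b), the $H_S$ are orthonormal and have mean zero. By Bessel's inequality, the answer $0$ has the required property.

In setting (a), let $\chi_S=\prod_{i\in S}\operatorname{sign}(x_i)$. By continuity, we can choose $\delta_0<1$ so that $|H_S-\chi_S|\le\tau/2$ on the support of the design. The $\chi_S$ are orthonormal with mean zero, so $H_S$ has standard deviation at least $1/2$.

Replacing $H_S$ by $\chi_S$ changes the value of any query by at most $\tau/2$. For score queries, this follows from the Cauchy–Schwarz inequality. For bounded queries, it holds because the derivative of the standard normal density has $L^1$ norm below one.

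For a score query $\phi$, use the reference answer $0$. For a bounded query, put $q_\pm(\mathbf x)=E_\varepsilon q(\mathbf x,\pm1+\varepsilon)$ and $\phi=(q_+-q_-)/2$. Then

$$Eq(\mathbf x,\chi_S+\varepsilon)=\tfrac12E[q_++q_-]+E[\chi_S\phi],$$

and we use the first term as the reference answer. In both cases the answer is within tolerance unless $|E[\chi_S\phi]|>\tau/2$. By Bessel's inequality, this happens for at most $4/\tau^2$ sets.

Now draw $S$ uniformly, and give the reference answer whenever it is within tolerance. Fix the random choices of a procedure that makes at most $Q$ queries. Its run on reference answers does not depend on $S$, and coincides with the actual run for all but $4Q/\tau^2$ sets. Its success probability is therefore at most

$$\frac km+\frac{4Q}{\tau^2\binom mk}.$$

Since $k/m\le1/4$, the bound follows.

Q.E.D.

### Appendix A.4. Proof of Theorem 4

For $|S|\le N$, put

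$$\phi_{i,c}=1\{x_i\le c\}-F_i(c),\qquad D(S,\mathbf c)=E\Big[H\prod_{i\in S}\phi_{i,c_i}\Big].$$

Since $|H|\le M$, each answer is within $\tau+MN\rho=2\tau$ of $D(S,\mathbf c)$. If $S$ contains a variable that the tree does not use, then $D(S,\mathbf c)=0$. Thus only splitting variables enter $U$. There are at most $N+1$ rounds, each with at most $2^N(m+1)^\kappa(1+1/\rho)^N$ queries.

At termination, $|D(S,\mathbf c)|\le4\tau$ on the grid whenever $1\le|S\setminus U|\le\kappa$. Every real $c$ has a grid point $c'$ with $|F_i(c)-F_i(c')|\le3\rho$, and then $E|\phi_{i,c}-\phi_{i,c'}|\le6\rho$. Hence $|D(S,\mathbf c)|\le10\tau$ for these $S$ and all real thresholds.

Next suppose that $|S\setminus U|=j>\kappa$, and choose $J\subseteq S\setminus U$ of size $\kappa+1$. Since $L(\kappa+1)>N$, the tree labelled by $J$ is coverable. Apply Lemma 1 with $\psi=\prod_{i\in S\setminus J}\phi_{i,c_i}$. Expanding, and using $\prod_Ja_i=0$, gives

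$$|D(S,\mathbf c)|\le\sum_{\emptyset\ne J'\subsetneq J}\big|D\big((S\setminus J)\cup J',\mathbf c\big)\big| .$$

Each set on the right has between $1$ and $j-1$ elements outside $U$. By induction on $j$,

$$|D(S,\mathbf c)|\le\Delta:=10\tau\,2^{(\kappa+1)N}\qquad\text{whenever }S\not\subseteq U,\ |S|\le N. \tag{A.3}$$

Let $R=H-E[H\mid\mathbf x_U]$. The expectation $E[R\prod_S\phi_{i,c_i}]$ is zero if $S\subseteq U$ and equals $D(S,\mathbf c)$ otherwise.

Draw an independent threshold with distribution function $G_v$ at each split. This represents $B_\ell$ as an average of indicators of boxes in at most $N$ variables. Each side of a nonempty box satisfies

$$1\{a<x_i\le b\}=\phi_{i,b}-\phi_{i,a}+\big(F_i(b)-F_i(a)\big),$$

with $\phi_{i,\pm\infty}=0$. Expanding the product and using (A.3) gives $|E[RB_\ell]|\le3^N\Delta$. Therefore

$$ER^2=E[RH]=\sum_\ell\beta_\ell E[RB_\ell]\le(N+1)M\,3^N\Delta,$$

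which is (2).

Finally, divide an IID sample into two halves of size $n=\lfloor T/2\rfloor$, and let $\widehat F_i$ be the empirical distribution functions of the first half. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $P\{\sup|\widehat F_i-F_i|>\rho\}\le2e^{-2n\rho^2}$.

Answer the queries by averaging over the second half. Given the first half, there are at most $(m+1)^N(1+1/\rho)^N$ possible queries, all with $|\phi|\le1$. Apply Hoeffding's inequality to $H\phi$ and the conditional Gaussian tail bound to $\varepsilon\phi$. Each average has error above $\tau$ with probability at most

$$2e^{-n\tau^2/(8M^2)}+2e^{-n\tau^2/8}.$$

A union bound over the $m$ marginals and all possible queries gives the stated sample size.

Q.E.D.
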